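\documentclass{amsart}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{observation}{Observation}
\newtheorem{fact}{Fact}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\best}{\mathbf{B}}
\newcommand{\algB}{\mathcal{B}}
\newcommand{\algR}{\mathcal{R}}
\newcommand{\csp}{\operatorname{CSP}}

\begin{document}

\title{The strict width of CD(4)}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Consider the $n$-element structures whose relations have arity at most $m$ and are invariant under an algebra in CD($k$), where $n,m\geq2$. We prove that their largest strict width is of order $mn2^n$ for $k=4$, and is exactly $\max\{n,m\lfloor\log_2n\rfloor\}$ for $k=3$. For each fixed $k\geq5$ it lies between $(m-1)^{n-1}$ and $(mn)^{n^{O(1)}}$. The upper bounds improve, for J\'onsson chains of any fixed length, the doubly exponential bound on the arity of near-unanimity polymorphisms.
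\end{abstract}

\maketitle

\section{Introduction}

The constraint satisfaction problem $\csp(\best)$ of a finite relational structure $\best$ asks whether values can be assigned to variables so that prescribed tuples fall into prescribed relations of $\best$. Feder and Vardi \cite{FV} distinguished two ways in which local consistency can solve this problem. If $\best$ has bounded width, then local consistency decides whether a solution exists. If $\best$ has strict width $w$, then after enough consistency has been enforced on $w$-tuples of variables, a solution can be built greedily, without backtracking. They showed that the second property is equivalent to the existence of a near-unanimity polymorphism of arity $w+1$.

Structures invariant under J\'onsson terms were an early test case for bounded width, and progress was at first measured by the length of the chain of terms. Kiss and Valeriote \cite{KV} proved bounded width for CD(3), and Carvalho, Dalmau, Markovi\'c and Mar\'oti \cite{CDMM} proved it for CD(4), by means of two binary terms $l$ and $r$ and their ideals. Barto and Kozik \cite{BK} then removed the restriction on the length. Later Barto \cite{Barto} showed that a finite structure with finitely many relations and with J\'onsson polymorphisms even has a near-unanimity polymorphism. So the length of the chain has no bearing on whether the width, or the strict width, is bounded.

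The strict width can be enormous, however. Suppose that $\best$ has $n$ elements and relations of arity at most $m$. The arguments of Barto \cite{Barto} and Zhuk \cite{Zhuk}, as refined by Barto and Bul\'in \cite{BB}, bound the strict width, when it is finite, by $\frac12(2m-2)^{3^n}$. Zhuk's examples, simplified by Barto and Draganov \cite{BD}, reach $(m-1)^{2^{n-2}}$ for $m\geq3$ and $2^{2^{n-3}}$ for $m=2$, $n\geq 3$. None of these results takes the length of the chain into account. Results in the opposite direction, which bound the length in terms of the arity of a near-unanimity term, are known to be sharp \cite{Lip2}.

In this paper we ask how large the strict width can be for the structures studied in \cite{KV} and \cite{CDMM}, and more generally for a chain of fixed length. We are not aware of earlier work on this question. We answer it exactly for CD(3) and up to a constant factor for CD(4). We also show that no fixed length allows doubly exponential growth in $n$, and that for $n\geq3$ the class CD(4) is the last in which the strict width is linear in $m$. For CD(4) the reason lies in the terms $l$ and $r$ of \cite{CDMM}, although we use them through a notion dual to that of an ideal.

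\section{Preliminaries}

\subsection{Constraint Satisfaction Problems and strict width}

All structures are finite and have finitely many relations. An \emph{instance} over $\best$ consists of finitely many variables and constraints. Each constraint requires a tuple of variables to take its value in a given relation of $\best$, and a \emph{solution} is an assignment that satisfies all constraints.

An operation of arity at least $3$ is a \emph{near-unanimity} (NU) operation if it returns $x$ whenever all its arguments, with at most one exception, equal $x$. In view of \cite{FV}, we define the \emph{strict width} of $\best$ to be the least $w\geq2$ such that $\best$ has an NU polymorphism of arity $w+1$.

\begin{definition}
A \emph{pin} is a requirement $x=c$, where $x$ is a variable and $c\in B$. An instance together with a set of pins is \emph{critical} if no solution satisfies all the pins, but for every pin $i$ some solution $h_i$ satisfies all the pins other than $i$.
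\end{definition}

Pins are not counted as constraints, so a solution is allowed to violate them. The next lemma is a form of the Baker--Pixley theorem \cite{BP}.

\begin{lemma}\label{l:pins}
If there is a critical instance over $\best$ with $L$ pins, then the strict width of $\best$ is at least $L$. If the strict width is $w\geq3$, then there is a critical instance with at least $w$ pins.
\end{lemma}

\begin{proof}
If the strict width were less than $L$, then adding dummy variables would give an $L$-ary NU polymorphism. Applied to $h_1,\dots,h_L$, it would yield a solution satisfying every pin.

For the second statement, take the instance with variable set $B^w$ whose solutions are the $w$-ary polymorphisms, and express the NU identities by pins. These pins cannot all be satisfied. Each is violated by at most one of the $w$ projections, so a minimal unsatisfiable set of pins has at least $w$ members.
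\end{proof}

We shall need one result on local consistency. A \emph{closed walk} at a variable $x$ is a sequence $x=x_0,C_1,x_1,\dots,C_t,x_t=x$ in which $C_s$ is a constraint involving $x_{s-1}$ and $x_s$. Its \emph{relation} is the composition of the projections of the constraints $C_s$ to $(x_{s-1},x_s)$. The following theorem of Kozik \cite{Kozik} (see also \cite[Theorem 5]{Brady}) holds for every finite algebra of bounded width. We state the case that we use.

\begin{fact}\label{f:kozik}
Suppose that the constraints of an instance are invariant under an NU operation on a finite set, and that for each variable $x$ all constraints involving $x$ project onto the same nonempty set $U_x$. Suppose also that for all $x$, all $a\in U_x$ and all relations $P,Q$ of closed walks at $x$, there is $N\geq0$ with $(a,a)\in(P\circ Q)^N\circ P$. Then the instance has a solution.
\end{fact}

\subsection{Congruence distributive algebras}

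As in \cite{CDMM}, an algebra is in CD($k$) if its basic operations are $p_1,\dots,p_{k-1}$ and, with $p_0(x,y,z)=x$ and $p_k(x,y,z)=z$, they satisfy
\[
\begin{array}{rcll}
p_s(x,y,x)&\approx&x&\text{for all }s,\\
p_s(x,x,y)&\approx&p_{s+1}(x,x,y)&\text{for even }s<k,\\
p_s(x,y,y)&\approx&p_{s+1}(x,y,y)&\text{for odd }s<k.
\end{array}
\]
Such algebras are idempotent and have distributive congruence lattices \cite{Jonsson}. We regard CD($k$) as a subclass of CD($k+1$) by appending a third projection. In CD(4) we keep the notation of \cite{CDMM}:
\[
l(x,y)=p_1(y,x,x)=p_2(y,x,x),\qquad r(x,y)=p_2(x,x,y)=p_3(x,x,y).
\]
In CD(3) we have $r(x,y)=y$.

\begin{fact}[Barto \cite{Barto}]\label{f:barto}
A finite structure with finitely many relations, all invariant under an algebra in CD($k$), has an NU polymorphism.
\end{fact}

\begin{fact}[Kazda, Kozik, McKenzie and Moore \cite{KKMM}]\label{f:directed}
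For every $k$ there are $d=d(k)$ and ternary terms $D_1,\dots,D_d$ such that all algebras in CD($k$) satisfy
\[
D_1(x,x,y)\approx x,\qquad D_d(x,y,y)\approx y,\qquad D_s(x,y,x)\approx x\quad(s\leq d),
\]
and $D_s(x,y,y)\approx D_{s+1}(x,x,y)$ for $s<d$.
\end{fact}

An algebra in CD($k$) can be extended to any larger universe. On the new triples, let $p_1(x,y,z)$ be $y$ if $y=z$ and $x$ otherwise, and let $p_s(x,y,z)=z$ for $s\geq2$. Invariant relations stay invariant and critical instances stay critical. So in proving lower bounds we may use fewer elements than are allowed.

\section{Main Theorems}

For $k\geq3$ and $n,m\geq2$, let $s_k(n,m)$ be the largest strict width of an $n$-element structure whose relations have arity at most $m$ and are invariant under an algebra in CD($k$). By Fact~\ref{f:barto} this number is finite.

\begin{theorem}\label{t:four}
For all $n,m\geq2$,
\[
(m-1)(n-1)2^{n-2}\;\leq\;s_4(n,m)\;\leq\;(m+1)(n-1)2^{n}.
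\]
\end{theorem}

\begin{theorem}\label{t:three}
For all $n,m\geq2$, $\;s_3(n,m)=\max\{n,\,m\lfloor\log_2n\rfloor\}$.
\end{theorem}

\begin{theorem}\label{t:long}
Let $k\geq5$, let $j=\lfloor(k-3)/2\rfloor$, and let $d=d(k)$ be as in Fact~\ref{f:directed}. For all $n,m\geq2$,
\[
(m-1)^{\lceil(n-1)/j\rceil^{j}}\;\leq\;s_k(n,m)\;\leq\;(mn)^{n^{d}}.
\]
\end{theorem}

The two bounds in Theorem~\ref{t:four} differ by a factor of at most $12$. Theorem~\ref{t:long} gives $s_k(n,m)\geq s_5(n,m)\geq(m-1)^{n-1}$ for all $k\geq5$. Hence, for fixed $n\geq3$, we have $s_k(n,m)=O(m)$ if and only if $k\leq4$. For fixed $m\geq3$ and $k\geq5$, Theorem~\ref{t:long} places $\log s_k(n,m)$ between two powers of $n$, and the lower exponent tends to infinity with $k$. We do not determine the true exponent.

The next section contains the tools for the upper bounds. Each theorem is then proved in a section of its own.

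\section{The structure of critical instances}\label{s:structure}

Fix an $n$-element algebra $\algB$ in CD($k$). Adding relations cannot decrease the strict width, so for the upper bounds we may assume that the relations of $\best$ are all the subuniverses of $\algB,\algB^2,\dots,\algB^m$. By Lemma~\ref{l:pins}, our task is to bound the number of pins in a critical instance.

The \emph{incidence graph} of an instance with pins has the variables, the constraints and the pins as nodes. Each constraint is adjacent to its variables, and each pin is a leaf adjacent to its variable. We first reduce to trees, as is done in \cite{Barto,BB}. We derive the form that we need from Fact~\ref{f:kozik} by a standard absorption argument.

\begin{lemma}\label{l:tree}
If there is a critical instance over $\best$ with $L$ pins, then there is one with at least $L$ pins whose incidence graph is a tree and in which no constraint repeats a variable.
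\end{lemma}

\begin{proof}
Replace each constraint by the projection of the solution set to its distinct variables. For each variable $x$, add as a unary constraint the projection $A_x$ of the solution set to $x$. The solutions are unchanged, and now every tuple of every constraint extends to a solution.

Let $T_x^0$ consist of a root, which is a copy of $x$, together with its pins and the constraint $A_x$. Obtain $T_x^{t+1}$ from $T_x^0$ by attaching a copy of each constraint involving $x$, with every other variable $y$ of that constraint replaced by the root of a new copy of $T_y^t$. Solutions of the original instance lift to these trees.

Suppose that the pins of some $T_x^t$ cannot all be satisfied. A minimal unsatisfiable set of them must contain a copy of every original pin $i$, as otherwise the lift of $h_i$ would satisfy it. In this case we are done.

Otherwise, consider the set of root values of those solutions of $T_x^t$ that satisfy all its pins. It decreases with $t$ and stabilizes at a nonempty set $U_x$. Restrict every constraint to the sets $U_x$. The restricted constraints project onto these sets, and a solution of the restricted instance would satisfy all the original pins. We get a contradiction by checking the hypotheses of Fact~\ref{f:kozik}.

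Let $u$ be an NU polymorphism of $\best$, given by Fact~\ref{f:barto}. Applying $u$ to solutions of $T_x^t$ shows that
\[
u(U_x,\dots,U_x,A_x,U_x,\dots,U_x)\subseteq U_x
\]
for every position of $A_x$. In particular $u$ preserves the restricted constraints. For a closed walk at $x$, let $P$ be its relation in the restricted instance and $\hat P$ its relation in the unrestricted one. It follows that
\begin{equation}\label{e:absorb}
u(P,\dots,P,\hat P,P,\dots,P)\subseteq P .
\end{equation}

The relation $\hat P$ is reflexive on $A_x$, and we claim that its transitive closure is symmetric. Let $(a,b)\in\hat P$ be witnessed by tuples of $C_1,\dots,C_t$, and extend these tuples to solutions $g_1,\dots,g_t$. Following $g_{s+1}$ for the first $s$ steps and $g_s$ afterwards gives $(g_{s+1}(x),g_s(x))\in\hat P$. Since $g_t(x)=b$ and $g_1(x)=a$, the claim follows.

Now take two closed walks at $x$, with restricted relations $P$ and $Q$, and let $a\in U_x$. Put $S=P\circ Q$ and $\hat S=\hat P\circ\hat Q$. Choose $N\geq1$ such that $S^N$ is transitive and $\hat S^N$ is an equivalence relation containing $\hat S$. Pick $b$ with $(b,a)\in P\subseteq\hat S$. Both projections of the transitive relation $S^N$ equal the finite set $U_x$, so there are $a',b'$ with
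\[
(a,a'),\ (a',a'),\ (b',b'),\ (b',b)\in S^N.
\]
Then $(a',b')\in\hat S^N$. Change the arguments of $u(a',\dots,a')$ to $b'$ one at a time. By \eqref{e:absorb} for the walk defining $S^N$, this gives an $S^N$-path from $a'$ to $b'$. Hence $(a,b)\in S^N$ and $(a,a)\in S^N\circ P$, as required.
\end{proof}

For the upper bounds we fix a critical instance as in Lemma~\ref{l:tree}, with $L$ pins, and we fix the solutions $h_i$. Let $\algR$ be the algebra of all its solutions.

Every edge $e$ of the tree has exactly one end that is a variable. We write $g(e)$ for the value of a solution $g$ at that variable, and $\theta_e$ for the kernel of the map $g\mapsto g(e)$. This is a congruence of $\algR$ with at most $n$ classes. Deleting $e$ leaves two components, which we call \emph{sides}, and $e$ is their \emph{cut}. The cuts of sides $E,E',F$ are always denoted by $e,e',f$, and $|E|$ is the number of pins in $E$. The \emph{branches} at a node are the sides obtained by deleting that node.

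Two solutions that agree at $e$ can be \emph{glued}: use one on each side of $e$. This gives the following at once.

\begin{observation}\label{o:glue}
If the pins $i$ and $j$ lie on different sides of $e$, then $h_i(e)\neq h_j(e)$. If the edge $f$ lies on the path between the edges $e$ and $e'$, then $\theta_f\leq\theta_e\vee\theta_{e'}$.
\end{observation}

\begin{definition}
A pin $i$ is \emph{repeated} at a variable $x$ if $h_i(x)=h_{i'}(x)$ for some pin $i'\neq i$. It is repeated at an edge if it is repeated at the variable of that edge.
\end{definition}

If $h_i(e)=h_{i'}(e)$, then $i$ and $i'$ lie on the same side of $e$. If $L>n$, then at each variable at most $n-1$ pins are not repeated.

For the rest of this section $\algB$ is in CD(4). The $l$-ideals of \cite{CDMM} are the nonempty subuniverses that contain $l(x,y)$ whenever they contain $x$. We need the corresponding property for the other argument.

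\begin{definition}
A subset $V$ of an algebra $Y$ in CD(4) is an \emph{$l$-filter} if $l(y,v)\in V$ for all $y\in Y$ and $v\in V$. An \emph{$r$-filter} is defined in the same way with $r$.
\end{definition}

\begin{lemma}\label{l:filter}
Let $S\leq Y_1\times Y_2$, let $V_1$ be an $l$-filter of $Y_1$, and let $V_2$ be an $r$-filter of $Y_2$. Regard $S$ as a bipartite graph. If some path joins $V_1$ to $V_2$, then some edge does.
\end{lemma}

\begin{proof}
Let $z_0,\dots,z_t$ be a shortest such path, so that $t$ is odd. If $t\geq3$, then
\[
p_2(z_0,z_2,z_2),\ p_2(z_1,z_1,z_3),\ p_2(z_2,z_2,z_4),\ \dots,\ p_2(z_{t-2},z_{t-2},z_t)
\]
is a walk of length $t-2$ from $l(z_2,z_0)\in V_1$ to $r(z_{t-2},z_t)\in V_2$. This is impossible.
\end{proof}

\begin{lemma}\label{l:separate}
Let $E$ and $F$ be disjoint sides, let the pin $i\in E$ be repeated at $e$, and let $h$ be a solution satisfying all pins except a pin $j\in F$. Assume that either
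\begin{enumerate}
\item[(a)] $h=h_j$ and $j$ is repeated at $f$, or
\item[(b)] $\algB$ is in CD(3).
\end{enumerate}
Then $(h_i,h)\notin\theta_e\vee\theta_f$.
\end{lemma}

\begin{proof}
Choose $i'\neq i$ with $h_i(e)=h_{i'}(e)$, so that $i'\in E$. Let $V_E$ be the set of values at $e$ of the solutions that satisfy all pins in $E$. Let $Y_E$ be the set of all $y$ for which there are solutions $g,g'$ with $g(e)=g'(e)=y$, such that $g$ satisfies the pins in $E\setminus\{i\}$ and $g'$ satisfies those in $E\setminus\{i'\}$. Then $Y_E$ is a subuniverse of $\algB$ containing $V_E$ and $h_i(e)$.

Let $g,g'$ be as above, and let $g''$ satisfy all pins in $E$. By the J\'onsson identities, $p_1(g'',g,g')$ and $p_3(g,g',g'')$ satisfy all pins in $E$. Hence $V_E$ is both an $l$-filter and an $r$-filter of $Y_E$.

Define $V_F$ in the same way. In case (a) define $Y_F$ in the same way too, using $j$. In case (b) put $Y_F=B$. In both cases $V_F$ is an $r$-filter of $Y_F$, and $h(f)\in Y_F$.

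Let $S\leq Y_E\times Y_F$ consist of those pairs $(g(e),g(f))$ in $Y_E\times Y_F$ for which $g$ is a solution satisfying all pins outside $E\cup F$. It contains
\[
\alpha=(h_i(e),h_i(f))\in Y_E\times V_F\quad\text{and}\quad\beta=(h(e),h(f))\in V_E\times Y_F .
\]
Membership in $S$ is witnessed by solutions satisfying prescribed pins, and we have $p_s(x,y,x)\approx x$. Therefore $p_s(\alpha,\sigma,\beta)\in S$ whenever $\sigma=(g(e),g(f))$ for any solution $g$.

Suppose that $(h_i,h)\in\theta_e\vee\theta_f$. Then there is a sequence of such pairs $\sigma$, leading from $\alpha$ to $\beta$, in which consecutive members share a coordinate. Applying $p_s(\alpha,-,\beta)$ shows that $p_s(\alpha,\alpha,\beta)$ and $p_s(\alpha,\beta,\beta)$ lie in the same component of the bipartite graph $S$. Taking $s=1,2,3$ in turn, we see that $\alpha$ and $\beta$ do as well. (This step is standard; compare \cite[Lemma 9]{BKazda}.)

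So a path in $S$ joins $V_E$ to $V_F$, and by Lemma~\ref{l:filter} the relation $S$ meets $V_E\times V_F$. Gluing at $e$ and at $f$ now gives a solution that satisfies every pin, a contradiction.
\end{proof}

\section{Proof of Theorem~\ref{t:four}}

\subsection{The upper bound}

We keep the notation of Section~\ref{s:structure} and may assume that $L>n$. The counting below adapts the argument of Hansel \cite{Hansel} and of Katona and Szemer\'edi \cite{KS} on covering a complete graph by bipartite graphs. The part of those graphs is played by the meet irreducible congruences of $\algR$.

Let $\mu$ be such a congruence, let $\mu^*$ be its unique upper cover, and let $t_\mu$ be the largest number of $\mu$-classes in a $\mu^*$-class. Colour the $\mu$-classes with $1,\dots,t_\mu$ so that distinct $\mu$-classes in the same $\mu^*$-class get distinct colours. Write $\chi_\mu(i)$ for the colour of the class of $h_i$. Let $M(e)$ be the set of meet irreducible congruences $\mu\geq\theta_e$.

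\begin{lemma}\label{l:weight}
For every edge $e$ we have $\prod_{\mu\in M(e)}t_\mu\leq2^{n-1}$.
\end{lemma}

\begin{proof}
List $M(e)$ as $\mu_1,\dots,\mu_q$, with larger congruences before smaller ones. Put $\delta_s=\mu_1\wedge\dots\wedge\mu_s$, so that $\delta_0$ is the full congruence and $\delta_q=\theta_e$. Since $\mu_s^*$ is a meet of earlier members of the list, $\delta_{s-1}\leq\mu_s^*$. By distributivity $\mu_s$ is meet prime, so $\delta_{s-1}\not\leq\mu_s$. Thus $\delta_{s-1}\vee\mu_s=\mu_s^*$.

As an equivalence relation, $\delta_{s-1}$ is generated by $\delta_s$ and $b_s=|R/\delta_s|-|R/\delta_{s-1}|$ further pairs. Since $\delta_s\leq\mu_s$, the same pairs together with $\mu_s$ generate $\mu_s^*$. Hence $t_{\mu_s}\leq b_s+1\leq2^{b_s}$. Finally, $\sum_sb_s=|R/\theta_e|-1\leq n-1$.
\end{proof}

Give $\Omega=\prod_\mu\{1,\dots,t_\mu\}$ the uniform probability measure, where $\mu$ ranges over all meet irreducible congruences. For a pin $i$ and edges $e,f$, define the \emph{box}
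\[
[i;e,f]=\{\omega\in\Omega:\ \omega_\mu=\chi_\mu(i)\text{ for all }\mu\in M(e)\cap M(f)\}.
\]
By Lemma~\ref{l:weight}, every box has measure at least $2^{1-n}$. By Observation~\ref{o:glue},
\begin{equation}\label{e:convex}
M(e)\cap M(e')\subseteq M(f)\quad\text{if $f$ lies on the path between $e$ and $e'$.}
\end{equation}
For a side $E$, let $X(E)$ be the union of the boxes $[i;e',e]$, taken over all sides $E'\subseteq E$ and all pins $i\in E'$ repeated at $e'$. Let $\varphi(E)$ be the integer part of $2^{n-1}$ times the measure of $X(E)$.

\begin{lemma}\label{l:boxes}
Let $E$ and $F$ be sides.
\begin{enumerate}
\item If $F\subseteq E$, then $X(F)\subseteq X(E)$.
\item If $E$ and $F$ are disjoint, then so are $X(E)$ and $X(F)$.
\item If some pin in $E$ is repeated at $e$, then $\varphi(E)\geq1$.
\item If $F\subseteq E$ and some pin in $E\setminus F$ is repeated at both $e$ and $f$, then $\varphi(E)\geq\varphi(F)+1$.
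\end{enumerate}
\end{lemma}

\begin{proof}
Statement (1) follows from \eqref{e:convex}, and (3) from the lower bound on the measure of a box.

For (2), take boxes $[i;e',e]$ and $[j;f',f]$ from the two unions. Lemma~\ref{l:separate}(a), applied to the sides $E'\subseteq E$ and $F'\subseteq F$, gives $(h_i,h_j)\notin\theta_{e'}\vee\theta_{f'}$. Let $\mu$ be maximal among the congruences above $\theta_{e'}\vee\theta_{f'}$ that omit this pair. Then $\mu$ is meet irreducible and $(h_i,h_j)\in\mu^*$, so $\chi_\mu(i)\neq\chi_\mu(j)$. By \eqref{e:convex}, $\mu$ belongs to $M(e)$ and $M(f)$ as well as to $M(e')$ and $M(f')$. Hence the two boxes are disjoint.

For (4), let $i$ be such a pin. By (1), it is enough to find a box inside $X(E)\setminus X(F)$. The box $[i;e,e]$ lies in $X(E)$, and we are done unless it meets one of the boxes $[j;e',f]$ that make up $X(F)$. In that case $\chi_\mu(i)=\chi_\mu(j)$ for all $\mu$ in $M(e')\cap M(f)\cap M(e)$. By \eqref{e:convex}, this set equals $M(e')\cap M(e)$. Hence
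\[
[i;f,f]\subseteq[j;e',e]\subseteq X(E).
\]
Also $[i;f,f]\subseteq X(G)$, where $G$ is the side complementary to $F$. So this box misses $X(F)$ by (2).
\end{proof}

\begin{lemma}\label{l:count}
If $\varphi(E)=a\geq1$, then $|E|\leq(2a-1)(m+1)(n-1)$.
\end{lemma}

\begin{proof}
We use induction on $a$. Let $F\subseteq E$ be a minimal side with $\varphi(F)=a$. By Lemma~\ref{l:boxes}(4), every pin in $E\setminus F$ fails to be repeated at $e$ or at $f$. So there are at most $2(n-1)$ such pins.

Let $\nu$ be the end of $f$ in $F$. It is not a pin, since $X(F)$ is empty when $F$ is a single pin. Consider the branches at $\nu$ that are contained in $F$. By Lemma~\ref{l:boxes}(3), in a branch with $\varphi=0$ no pin is repeated at the cut. If $\nu$ is a variable, such branches contain at most $n-1$ pins in total. If $\nu$ is a constraint, there are at most $m-1$ such branches, each with at most $n-1$ pins.

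The other branches have positive values $a_1,\dots,a_q$ of $\varphi$. Each $a_s$ is less than $a$ by minimality, and their sum is at most $a$ by Lemma~\ref{l:boxes}(1) and (2). Considering $q=0$, $q=1$ and $q\geq2$ separately, we get $\sum_s(2a_s-1)\leq2a-2$. Thus
\[
|E|\leq2(n-1)+(m-1)(n-1)+(2a-2)(m+1)(n-1),
\]
which is the stated bound.
\end{proof}

Let $E$ be the complement of one pin. As $|E|\geq n$, Lemma~\ref{l:boxes}(3) gives $1\leq\varphi(E)\leq2^{n-1}$. Therefore
\[
L\leq1+(2^n-1)(m+1)(n-1)\leq(m+1)(n-1)2^n .
\]

\subsection{The lower bound}

The example combines a Pixley operation in the middle of the J\'onsson chain with the reduct $x\wedge(y\vee z)$ of a two-element lattice. Lipparini \cite{Lip1} uses combinations of this kind for a different purpose.

Let $C=\{0,\dots,n-2\}$ and $B=C\cup\{\infty\}$, with $\infty$ the largest element. On $C$, let $q(x,y,z)$ be $z$ if $x=y$ or $z>\max(x,y)$, and $x$ otherwise. Then
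\begin{equation}\label{e:pixley}
q(x,x,y)=q(y,x,x)=q(y,x,y)=y .
\end{equation}
On $B$ put
\[
p_1(x,y,z)=\begin{cases}y&\text{if $x=\infty$ and $y=z$,}\\x&\text{otherwise,}\end{cases}
\qquad
p_2(x,y,z)=\begin{cases}q(x,y,z)&\text{if $x,y,z\in C$,}\\\min(x,z)&\text{otherwise,}\end{cases}
\]
and $p_3(x,y,z)=p_1(z,y,x)$. Each of $p_1(x,y,y)$, $p_2(x,y,y)$, $p_2(y,y,x)$ and $p_3(y,y,x)$ equals $x$ if $x\in C$, and $y$ if $x=\infty$. The other identities of CD(4) are immediate. Every subset of $B$ is a subuniverse, and $p_2(x,y,z)\in\{x,z\}$. We use three kinds of invariant relation.

\emph{Graphs of two maps.} For $1\leq t\leq n-2$, consider two maps on $\{0,t,t+1,\dots,n-2\}$, both fixing the elements above $t$. The map $\pi_t$ sends $0$ and $t$ to $0$, and the map $\tau_t$ exchanges $0$ and $t$. Both commute with $q$. For arguments that are not distinct, this follows from \eqref{e:pixley}. For distinct arguments, the largest one exceeds $t$ and remains strictly the largest, and its position determines which argument $q$ returns. Since $p_1$ and $p_3$ are projections on $C$, the graphs of both maps are invariant.

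\emph{The relation $O=(C\times B^{m-1})\setminus\{(0,\infty,\dots,\infty)\}$.} Suppose that an operation, applied to three tuples of $C\times B^{m-1}$, gives the excluded tuple. For $p_1$ the first argument must be that tuple, and for $p_3$ the third. For $p_2$, both the first and the third argument end in $\infty,\dots,\infty$, and one of them begins with $0$. So $O$ is invariant.

\emph{The relations $I_c=(B\times\{0,\infty\})\setminus\{(c,\infty)\}$, for $c\in C$.} Suppose that $p_1$, applied to three pairs in $I_c$, gives $(c,\infty)$. The first pair has second entry $\infty$, so its first entry is not $c$. Then the other two pairs are both $(c,0)$, and the second entry of the result is $0$, a contradiction. The case of $p_3$ is symmetric. For $p_2$ the argument used for $O$ applies.

Now take as variables the vertices of a complete binary tree of depth $n-2$, and constrain the root to $\{0\}$. For a vertex $x$ of depth $n-2-t$ with children $x',x''$, impose $x=\pi_t(x')$ and $x''=\tau_t(x')$. If $x=0$, its children take the values $0$ and $t$ in either order. If $x>t$, both children copy its value. By induction on the depth, exactly one leaf takes the value $0$ in every solution, and this can be any leaf.

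For each leaf $z$, add new variables $y_1,\dots,y_{m-1}$ and the constraint $O(z,y_1,\dots,y_{m-1})$. For each of these variables $y$ and each $c\in C$, add a new variable $v$, the constraint $I_c(y,v)$ and the pin $v=\infty$.

Together the pins force every $y$ to be $\infty$, and hence every leaf to be nonzero, which is impossible. Suppose that the pin belonging to $z$, $y$ and $c$ is dropped. Give the value $0$ to the leaf $z$ and to the unpinned variable $v$, the value $c$ to $y$, and the value $\infty$ to all the other added variables. This satisfies the remaining pins. So the instance is critical, and it has $2^{n-2}(m-1)(n-1)$ pins. Lemma~\ref{l:pins} completes the proof of Theorem~\ref{t:four}. \qed

\section{Proof of Theorem~\ref{t:three}}

\subsection{The upper bound}

Let $\algB$ be in CD(3), and return to the notation of Section~\ref{s:structure}.

\begin{lemma}\label{l:log}
Let $E$ and $G$ be the two sides of an edge $e$. If some pin in $E$ is repeated at $e$, then $2^{|G|}\leq n$.
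\end{lemma}

\begin{proof}
Choose distinct pins $i,i'\in E$ with $h_i(e)=h_{i'}(e)$. For a pin $j\in G$, say $x_j=c_j$, let $W_j$ be the set of solutions satisfying all pins but $j$, and put $Z_j=\{h(x_j):h\in W_j\}$. We have $h_i(x_j)=c_j$. So Lemma~\ref{l:separate}(b), with $F$ the single pin $j$, shows that for all solutions $g,g'$,
\begin{equation}\label{e:distinct}
g(x_j)=c_j\ \text{ and }\ g'(x_j)\in Z_j\quad\text{imply}\quad g(e)\neq g'(e).
\end{equation}

The term $p(x,y,z)=p_2(p_1(x,y,z),p_2(x,y,z),z)$ satisfies
\[
p(y,x,x)\approx p(x,y,x)\approx x,\qquad p(x,x,y)\approx p_1(x,y,y).
\]
Hence, if $h\in W_j$, then $p_1(h,h_i,h_{i'})$ and $p(h_i,h_{i'},h)$ are in $W_j$. Evaluating at $x_j$, we see that $p_1(z,c_j,c_j)$ and $p_1(c_j,z,z)$ belong to $Z_j$ whenever $z$ does.

For each set $J$ of pins in $G$ we now construct a solution $g_J$, such that $g_J(x_j)\in Z_j$ for $j\in J$ and $g_J(x_j)=c_j$ for the other pins of $G$. Start with $g_\emptyset=h_i$, and add the pins one at a time by putting $g_{J\cup\{j\}}=p_1(g_J,h_j,h_j)$. The previous paragraph shows that this works. By \eqref{e:distinct}, the $2^{|G|}$ values $g_J(e)$ are distinct.
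\end{proof}

Suppose that $L>n$. For each variable, choose a pin repeated at it, and direct all the edges at that variable towards the chosen pin. The resulting orientation of the tree has a sink. The sink is not a variable, since each variable has an outgoing edge. It is not a pin, since every edge points to a side with at least two pins. So it is a constraint, and Lemma~\ref{l:log} applies to each of its at most $m$ branches. Thus $L\leq m\lfloor\log_2n\rfloor$.

\subsection{The lower bound}

The operations
\[
p_1(x,y,z)=x\wedge(y\vee z),\qquad p_2(x,y,z)=z\wedge(x\vee\neg y)
\]
make $\{0,1\}$ an algebra in CD(3). Take its $b$-th power, where $b=\lfloor\log_2n\rfloor$, and let $\bar1$ be the top element. Since $p_1\leq x$ and $p_2\leq z$, the set of all $m$-tuples other than $(\bar1,\dots,\bar1)$ is invariant. So are the graphs of the $b$ endomorphisms $x\mapsto(x_s,\dots,x_s)$. Impose the $m$-ary relation on $m$ variables, introduce variables for their $mb$ images under these endomorphisms, and pin every image to $\bar1$. This instance is critical and has $mb$ pins.

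For the other bound, let $B=\{0,\dots,n-1\}$ and put
\[
p_1(x,y,z)=\begin{cases}y&\text{if $x\neq0$ and $y=z$,}\\x&\text{otherwise,}\end{cases}
\qquad
p_2(x,y,z)=\begin{cases}0&\text{if $x=0\neq y$,}\\z&\text{otherwise.}\end{cases}
\]
Both $p_1(x,y,y)$ and $p_2(x,y,y)$ equal $0$ if $x=0$, and $y$ otherwise. The other identities of CD(3) are immediate. On $\{0,1\}$ these are the two Boolean operations above, and $x\mapsto\min(x,1)$ is an endomorphism.

For $c\neq0$, the relation $I_c=(B\times\{0,1\})\setminus\{(c,1)\}$ is invariant. Indeed, apply an operation to three of its pairs and suppose that the first entry of the result is $c$. For $p_1$, either the first pair is $(c,0)$ or the other two are. For $p_2$, the third pair is $(c,0)$. In each case the second entry of the result is $0$.

Impose $v_0=\min(x,1)$ and $I_c(x,v_c)$ for all $c\neq0$, and pin each of $v_0,\dots,v_{n-1}$ to $1$. The pin on $v_c$ excludes precisely the value $c$ for $x$. So this instance is critical and has $n$ pins. Lemma~\ref{l:pins} completes the proof of Theorem~\ref{t:three}. \qed

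\section{Proof of Theorem~\ref{t:long}}

\subsection{The upper bound}

Let $\algB$ be in CD($k$), and use the notation of Section~\ref{s:structure} once more. Put $q=n^d$ and suppose that $L>(mn)^q$.

We construct sides $E_1\supset\dots\supset E_{q+1}$, with cuts $e_1,\dots,e_{q+1}$, and sets of pins $K_1\supset\dots\supset K_{q+1}$. We shall have $K_s\subseteq E_s$, and the solutions $h_i$ with $i\in K_s$ will agree at $e_s$. Start with any edge $e_1$ and a set $K_1$ of at least $L/n$ pins whose solutions agree there. By Observation~\ref{o:glue}, these pins lie in a single side $E_1$.

Given $K_s$ with at least two members, let $\nu$ be the first node at which the paths from $e_s$ to these pins diverge. Classify each pin $i\in K_s$ by its branch at $\nu$ and by the value of $h_i$ at the cut of that branch. There are at most $(m-1)n$ classes if $\nu$ is a constraint, and at most $n$ if $\nu$ is a variable, again by Observation~\ref{o:glue}. Let $K_{s+1}$ be a largest class and $E_{s+1}$ its branch, and choose $i_s\in K_s\setminus E_{s+1}$. Since $|K_{s+1}|\geq|K_s|/mn$, the construction can be carried out for $s=1,\dots,q$.

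Put $u=h_i$ for some $i\in K_{q+1}$, and put $v_s=h_{i_s}$. Then $v_s(e_c)=u(e_c)$ holds if and only if $c\leq s$.

\begin{lemma}\label{l:chain}
Let $a\geq0$, and let $I\subseteq\{1,\dots,q\}$ be an interval with $n^a$ elements. There are $s\in I$, indices
\[
s+1=c_0<c_1<\dots<c_a\leq\max I+1,
\]
and solutions $g_1,\dots,g_a$ such that each $g_b$ agrees with $u$ at $e_{c_{b-1}}$ and with $v_s$ at $e_{c_b}$.
\end{lemma}

\begin{proof}
The case $a=0$ is trivial. For $a>0$, split $I$ into $n$ intervals of equal length and apply induction to each, obtaining $n$ indices $s$. Put $c=\max I+1$. All the corresponding solutions $v_s$ differ from $u$ at $e_c$, so two of them agree there, say $v_s$ and $v_{s'}$ with $s<s'$. The sequence belonging to $s$ satisfies $c_{a-1}\leq s'<c$. So we can extend it by $c_a=c$ and $g_a=v_{s'}$.
\end{proof}

Apply Lemma~\ref{l:chain} with $a=d$. Consider the assignment that equals $u$ outside $E_{c_0}$, equals $D_b(u,g_b,v_s)$ on $E_{c_{b-1}}\setminus E_{c_b}$ for $1\leq b\leq d$, and equals $v_s$ on $E_{c_d}$. By Fact~\ref{f:directed}, consecutive pieces agree at the cut between them, so this is a solution. Now $u$ satisfies all pins outside $E_{c_d}$, and $v_s$ satisfies all pins in $E_{c_0}$. Since $D_b(x,y,x)\approx x$, our solution satisfies every pin. This contradiction shows that $L\leq(mn)^{n^d}$.

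\subsection{The lower bound}

The relations below are a variant of those of Barto and Draganov \cite{BD}, which correspond to the case $t=1$. We replace their binary counter by one with $j$ digits, and we construct a J\'onsson chain whose length depends only on $j$. It suffices to work in CD($2j+3$).

For $1\leq a\leq j+1$ put $\bar a=2j+3-a$. Let $y_s$ stand for $y$ when $s$ is odd and for $\neg y$ when $s$ is even. For $1\leq s\leq2j+2$ define the Boolean operations
\[
b_s^a(x,y,z)=\begin{cases}
x&\text{if }s<a,\\
x\wedge(y_s\vee z)&\text{if }s=a,\\
x\wedge z&\text{if }a<s<\bar a,\\
z\wedge(x\vee y_s)&\text{if }s=\bar a,\\
z&\text{if }s>\bar a.
\end{cases}
\]
For each $a$ they satisfy the identities of CD($2j+3$). Indeed, $b_s^a(x,y,x)=x$, and the two sides of the identity linking $s$ to $s+1$ both equal $x$ for $s<a$, $x\wedge y$ for $a\leq s<\bar a$, and $y$ for $s\geq\bar a$.

Put $t=\lfloor(n-2)/j\rfloor$, so that $t+1=\lceil(n-1)/j\rceil$. Let $B$ be a chain with $jt+2\leq n$ elements. In increasing order, it consists of $0$, then $t$ elements of each of the \emph{ranks} $j+1,j,\dots,2$, and finally a top element $\top$ of rank $1$.

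Put $p_s(0,0,0)=0$. For any other triple $(x,y,z)$, let $a$ be the rank of its maximum, and let $(\xi,\eta,\zeta)\in\{0,1\}^3$ indicate which entries equal that maximum. If $\xi\neq\zeta$, let $p_s(x,y,z)$ be $x$ or $z$ according as $b_s^a(\xi,\eta,\zeta)$ is $\xi$ or $\zeta$. If $\xi=\zeta$, let it be $x$ for $s\leq j+1$ and $z$ for $s>j+1$. Thus $p_s(x,y,z)\in\{x,z\}$. On a two-element subset whose larger element has rank $a$, the operation $p_s$ acts as $b_s^a$. The J\'onsson identities involve only two variables, so we have an algebra in CD($2j+3$).

For $c\neq0$ of rank $a$, let $Z_c$ consist of $0$ and the elements of rank greater than $a$. Put
\[
S_c=\bigl((Z_c\times\{0,c\}^{m-1})\setminus\{(0,c,\dots,c)\}\bigr)\ \cup\ \{(g,\dots,g):g>c\}.
\]
To see that $S_c$ is invariant, apply $p_s$ to three of its tuples. If one of them is $(g,\dots,g)$ with $g>c$, then the maximum and the triple $(\xi,\eta,\zeta)$ are the same in every coordinate. So the result is the first tuple or the third.

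Otherwise the result lies in $Z_c\times\{0,c\}^{m-1}$. Suppose that it equals $(0,c,\dots,c)$. If $s\leq a$, then $p_s$ is the first projection on $Z_c$, and $p_s(x,y,z)\leq x$ on $\{0,c\}$. So the first tuple is the excluded one. The case $s\geq\bar a$ is symmetric. If $a<s<\bar a$, then the first and the third tuple both end in $c,\dots,c$, and one of them begins with $0$. Each case is a contradiction.

Next we define sets $V_i\subseteq B\setminus\{0\}$, starting from $V_0=\emptyset$. Take the greatest rank whose elements are not all in $V_i$, let $c_i$ be its largest element outside $V_i$, and put
\[
V_{i+1}=(V_i\setminus Z_{c_i})\cup\{c_i\}.
\]
Each $V_i$ meets each rank in an upper segment, so all members of $V_i\setminus Z_{c_i}$ exceed $c_i$. Read the sizes of these segments as digits in base $t+1$, with rank $j+1$ the least significant. Each step adds one to the counter, so $V_N=\{\top\}$ for $N=(t+1)^j$.

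Take as variables the vertices of a complete $(m-1)$-ary tree of depth $N$, and constrain the root to $\{0\}$. Impose $S_{c_i}$ on each vertex of depth $i<N$ followed by its children, and pin every leaf to $\top$. A non-leaf vertex with value $0$ has a child with value $0$, so the pins cannot all be satisfied.

Suppose that the pin on one leaf is dropped. Give the value $0$ to the path from the root to that leaf. To a vertex off this path, whose parent has depth $i$ and value $g$, give the value $\max(g,c_i)$. All constraints are then satisfied. The vertices of depth $i$ off the path have values in $V_i$, so all the other leaves get $\top$. Hence the instance is critical, and it has $(m-1)^{(t+1)^j}$ pins. Lemma~\ref{l:pins} completes the proof of Theorem~\ref{t:long}. \qed

\begin{thebibliography}{99}

\bibitem{BP} K.~Baker and A.~Pixley, \emph{Polynomial interpolation and the Chinese remainder theorem for algebraic systems,} Math. Z. \textbf{143} (1975), 165--174.

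\bibitem{Barto} L.~Barto, \emph{Finitely related algebras in congruence distributive varieties have near unanimity terms,} Canad. J. Math. \textbf{65} (2013), 3--21.

\bibitem{BB} L.~Barto and J.~Bul\'in, \emph{Deciding absorption in relational structures,} Algebra Universalis \textbf{78} (2017), 3--18.

\bibitem{BD} L.~Barto and O.~Draganov, \emph{The minimal arity of near unanimity polymorphisms,} arXiv:1712.01731.

\bibitem{BKazda} L.~Barto and A.~Kazda, \emph{Deciding absorption,} arXiv:1512.07009.

\bibitem{BK} L.~Barto and M.~Kozik, \emph{Congruence distributivity implies bounded width,} SIAM J. Comput. \textbf{39} (2009), 1531--1542.

\bibitem{Brady} Z.~Brady, \emph{Examples, counterexamples, and structure in bounded width algebras,} arXiv:1909.05901.

\bibitem{CDMM} C.~Carvalho, V.~Dalmau, P.~Markovi\'c and M.~Mar\'oti, \emph{CD(4) has bounded width,} arXiv:0709.1934.

\bibitem{FV} T.~Feder and M.~Y.~Vardi, \emph{The computational structure of monotone monadic SNP and constraint satisfaction: a study through Datalog and group theory,} SIAM J. Comput. \textbf{28} (1998), 57--104.

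\bibitem{Hansel} G.~Hansel, \emph{Nombre minimal de contacts de fermeture n\'ecessaires pour r\'ealiser une fonction bool\'eenne sym\'etrique de $n$ variables,} C. R. Acad. Sci. Paris \textbf{258} (1964), 6037--6040.

\bibitem{Jonsson} B.~J\'onsson, \emph{Algebras whose congruence lattices are distributive,} Math. Scand. \textbf{21} (1967), 110--121.

\bibitem{KS} G.~Katona and E.~Szemer\'edi, \emph{On a problem of graph theory,} Studia Sci. Math. Hungar. \textbf{2} (1967), 23--28.

\bibitem{KKMM} A.~Kazda, M.~Kozik, R.~McKenzie and M.~Moore, \emph{Absorption and directed J\'onsson terms,} arXiv:1502.01072.

\bibitem{KV} E.~Kiss and M.~Valeriote, \emph{On tractability and congruence distributivity,} Log. Methods Comput. Sci. \textbf{3} (2:6) (2007).

\bibitem{Kozik} M.~Kozik, \emph{Solving CSPs using weak local consistency,} SIAM J. Comput. \textbf{50} (2021), 1263--1286.

\bibitem{Lip1} P.~Lipparini, \emph{Day's Theorem is sharp for $n$ even,} preprint, 2019.

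\bibitem{Lip2} P.~Lipparini, \emph{Mitschke's Theorem is sharp,} Algebra Universalis \textbf{83} (2022).

\bibitem{Zhuk} D.~Zhuk, \emph{The existence of a near-unanimity function is decidable,} Algebra Universalis \textbf{71} (2014), 31--54.

\end{thebibliography}

\end{document}
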